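\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hread}{\mathcal{H}^{\mathsf{read}}_r}
\newcommand{\Hbias}{\mathcal{H}^{\mathsf{bias}}_r}
\newcommand{\Hall}{\mathcal{H}^{\mathsf{all}}_r}
\newcommand{\gD}{\mathsf{D}}
\newcommand{\gP}{\mathsf{P}}
\newcommand{\gZ}{\mathsf{Z}}
\newcommand{\Bell}{\mathsf{Bell}}

\title{On the Training Length Needed for Provable\\
Length Generalization in Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahuja and Mansouri proved that a sigmoid recurrent neural network (RNN) with
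square invertible weight matrices generalizes to all lengths once it fits
sequences of length two. They also observed that no such guarantee survives at
unbounded capacity. We study the range in between, where the learner has $r$
more hidden units than the network that generates the labels. Our main result is
that in their architecture, with no rank conditions on the learner, the guarantee
requires training sequences of length $2^{2^{\Omega(r)}}$. This holds for every
labeling network and with bounded weights. The construction also defeats
chain-of-thought supervision and, with biases, extends to every non-affine $C^2$
activation. We also give sharp thresholds for structured learners. If every
hidden unit receives the current token, the necessary and sufficient training
length is exactly $r+2$. If these units may have biases, it is $r^{(1+o(1))r}$.
All results allow real weights and rely on no unproved conjecture.
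\end{abstract}

\section{Introduction}

Sequence models are trained on short inputs and then used on long ones. Whether
they remain correct depends on the task and the architecture in ways that are
hard to predict \citep{anil2022,deletang2023}. A useful guarantee should
therefore say how long the training sequences have to be.

\citet{ahuja2024} gave guarantees of a strong kind: for several architectures,
\emph{every} minimizer of the expected training risk is exactly correct at all
lengths. For the vanilla sigmoid RNN, training length two suffices, provided that
the input, recurrent and output matrices are square and invertible. In
particular, the learner must have exactly the width of the labeling network. At
the other extreme, they argue that RNNs of unlimited capacity admit no guarantee.
Their results for intermediate classes assert that a sufficient length exists,
without estimating it.

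We ask how far the RNN guarantee can be extended. We give the learner $r$ surplus
hidden units and study the least training length at which all risk minimizers
generalize. For linear RNNs, the Cayley--Hamilton theorem bounds this length by
the sum of the two widths. For sigmoid RNNs, the answer depends on two details:
whether units have biases, and whether a unit may ignore the current token.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & Biases & Condition on the learner & Training length\\
\midrule
\citet{ahuja2024} & no & $r=0$, matrices invertible & $2$\\
Theorem~\ref{thm:read} & no & every unit reads the token & $r+2$\\
Theorem~\ref{thm:bias} & yes & every unit reads the token & $r^{(1+o(1))r}$\\
Theorem~\ref{thm:all} & no & none & $\geq 2^{2^{r/10-O(1)}}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Learners in which every unit reads the token}
\begin{itemize}
\item Without biases, squareness and invertibility are unnecessary, and each
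surplus unit costs exactly one more token.
\item With biases, the logarithm of the required length is
$r\log r-\Theta(r\log\log r)$. The lower bound stores about $\log_2 r$ bits per
unit in the pattern of equalities among hidden units. The upper bound shows that
real weights cannot do better.
\end{itemize}

\paragraph{Learners with arbitrary weight matrices}
\begin{itemize}
\item For every labeling network, some learner with bounded weights is exactly
correct on all sequences up to a length doubly exponential in $r$, and has a
logit error of at least one on all sufficiently long sequences.
\item The same construction gives two networks of equal width whose entire hidden
states coincide for this long. Supervising the hidden states therefore does not
remove the obstruction.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:framework}
sets up the problem. Section~\ref{sec:structured} treats learners in which every
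unit reads the token, and Section~\ref{sec:general} proves the doubly exponential
bound. Section~\ref{sec:discussion} states what remains open.

\section{Related Works}
\label{sec:related}

\paragraph{Length generalization}
The closest work is \citet[Section 4.4]{ahuja2024}, whose architecture, objective
and criterion of success we adopt. \citet{chen2025} formalized the training
length needed to identify a hypothesis, and bounded it for automata and for
fragments of C-RASP. \citet{yang2026} showed that this length has no computable
bound for C-RASP and is exponential for fixed-precision transformers. Other
guarantees for transformers appear in \citet{huang2025}, \citet{izzo2025} and
\citet{henry2026}. \citet{cohenkarlik2023} noted that a linear RNN wider than the
training length can fit the data and still fail to extrapolate.

Equivalence is undecidable for ReLU RNNs \citep{chen2018}, and polynomial
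recurrences can agree for extremely long before they differ
\citep{novikov1999,benedikt2017}. Those constructions use exact thresholds or
exact arithmetic, which the sigmoid does not provide. Sigmoid networks can
simulate automata \citep{omlin1996}, but the simulated bits are only
approximately zero or one. That does not give zero training risk.

\paragraph{Identification of sigmoid networks}
\citet{sussmann1992} identified networks with one hidden layer from their
input-output maps, and our upper bounds rest on his independence lemma.
\citet{vlacic2021} treated deep networks, and \citet{farrugia2023} described
shallow networks with redundant units. \citet{albertini1993} proved that recurrent
networks are identifiable under conditions that include input rows which are
nonzero and distinct up to sign in \emph{both} networks. Our question concerns
learners that violate this condition.

\paragraph{Techniques}
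The refinement argument in Theorem~\ref{thm:read} follows the pattern of
\citet{moore1956}, and its stable partitions are analogous to the synchrony
patterns of \citet{stewart2003}. Second differences of an activation are a
familiar way to approximate products \citep{lin2017}. We use the fact that they
vanish exactly when a factor does. Carrying a bit together with its complement is
standard for monotone circuits \citep{goldschlager1977}. Squaring a count at
constant cost per level is the strategy of \citet{lipton1976} for vector addition
systems. Our squaring step is different, and uses periodic orbits supplied by
\citet{li1975}.

\section{Training Length Thresholds: Definitions and Framework}
\label{sec:framework}

Tokens lie in $\R^n$ and labels in $\R^m$. We write $x_{\leq t}=(x_1,\dots,x_t)$
and $\sigma(u)=1/(1+e^{-u})$, applied coordinatewise. Logarithms are natural
unless a base is shown. An RNN computes
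\begin{equation}
h_0=0,\qquad h_t=\sigma(\Lambda h_{t-1}+Bx_t+c),\qquad y_t=\sigma(Ah_t).
\label{eq:rnn}
\end{equation}
Its \emph{width} is the dimension of $h_t$, and its \emph{logits} are the
coordinates of $Ah_t$. A unit \emph{reads the token} if its row of $B$ is nonzero.
The architecture of \citet{ahuja2024} is the case $c=0$.

Labels come from an RNN $f$ of width $k$ with $c=0$. We consider three classes of
RNNs of width $k+r$:
\begin{itemize}
\item $\Hread$: every unit reads the token, and $c=0$;
\item $\Hbias$: every unit reads the token, and $c$ is arbitrary;
\item $\Hall$: the matrices are arbitrary, and $c=0$.
\end{itemize}
Each class realizes $f$, since we can add units with no outgoing weights.

\paragraph{Learning via expected risk minimization}
Given a random token sequence $X_1,X_2,\dots$, the learner minimizes
\[
R(g;T)=\sum_{t=1}^{T}\mathbb{E}\,\|g(X_{\leq t})-f(X_{\leq t})\|^2
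\]
over $g\in\mathcal{H}$. By realizability, the minimizers are the hypotheses with
zero risk.

\begin{definition}
\textbf{Training length threshold:} A hypothesis $g$ achieves length
generalization if $R(g;T)=0$ for all $T$. The threshold $T^\star(\mathcal{H},f)$
is the least $T\geq1$ such that every minimizer of $R(\cdot\,;T)$ in
$\mathcal{H}$ achieves length generalization. It is $\infty$ if there is no such
$T$.
\end{definition}

\begin{mdframed}
How fast does the threshold grow with the number $r$ of surplus hidden units?
\end{mdframed}

\textit{Illustrative example.} Let $f$ have the single unit
$h_t=\sigma(h_{t-1}+x_t)$. Let $g$ have the two units $p_t=\sigma(q_{t-1}+x_t)$
and $q_t=\sigma(2p_{t-1}+x_t)$, and let it read its label from $p_t$. Since
$p_1=q_1=h_1$, we have $p_2=h_2$. But $q_2>h_2$, so $p_3>h_3$. One surplus unit
already defeats training at length two.

\begin{assumption}
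\label{assm:data}
For every $t$, the support of $X_{\leq t}$ has non-empty interior in $\R^{nt}$.
\end{assumption}

Non-empty regular closed supports, as used by \citet{ahuja2024}, have this
property. We say that $g$ and $f$ \emph{agree at length $t$} if they coincide on
all of $\R^{nt}$.

\begin{lemma}
\label{lem:analytic}
Under Assumption~\ref{assm:data}, the following are equivalent: $g$ has zero
expected loss at length $t$; $g=f$ on $[0,1]^{nt}$; $g$ and $f$ agree at length
$t$.
\end{lemma}

\begin{proof}
The set on which $g=f$ is closed. If it has probability one, it contains the
support. So under either of the first two conditions it has non-empty interior.
Both functions are real analytic, so the set is then all of $\R^{nt}$. The
converse implications are immediate.
\end{proof}

Compositional generalization at the training lengths is thus automatic, and only
length generalization is at issue.

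\section{Structured Hypothesis Classes}
\label{sec:structured}

In this section every unit of the learner reads the token. We place the following
condition on the labeling network alone.

\begin{assumption}
\label{assm:label}
In the network $f$, the rows of $B$ are nonzero and pairwise distinct up to sign,
and $A$ has no zero column.
\end{assumption}

This holds whenever $A$ and $B$ are square and invertible. It also holds for
almost all weights, whatever $n$, $m$ and $k$ are.

\paragraph{Ties between units}
Run $f$ and $g\in\Hbias$ side by side as one network with $2k+r$ units and
parameters $\bar\Lambda,\bar B,\bar c$. Let $\bar A$ map its hidden state to the
logits of $f$ minus the logits of $g$. Let $u_t$ be its vector of pre-activations,
viewed as a function of $x_{\leq t}$. Put $s_t=\sigma(u_t)-\frac12\one$ and
$\beta=\bar c+\frac12\bar\Lambda\one$. Then
\begin{equation}
u_1=\bar Bx_1+\bar c,\qquad
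u_{t+1}=\bar\Lambda s_t+\bar Bx_{t+1}+\beta\quad(t\geq1).
\label{eq:centered}
\end{equation}
Let $\mathcal{D}=\{e_i\pm e_j:i\neq j\}$, where the $e_i$ are the standard basis
vectors. The set of \emph{ties} at time $t$ is
$\mathcal{E}_t=\{v\in\mathcal{D}:v^\top u_t\equiv0\}$, and $V_t$ denotes its span.
Units $i$ and $j$ are in the same \emph{class} at time $t$ if
$u_{t,i}\equiv u_{t,j}$ or $u_{t,i}\equiv-u_{t,j}$. The rows of $\bar B$ are
nonzero, so they determine the sign. Hence the partition into classes determines
$\mathcal{E}_t$, and the number of classes is $2k+r-\dim V_t$.

We use the following result of \citet[Lemma 1]{sussmann1992}. If
$a_1,\dots,a_p$ are non-constant affine functions on $\R^n$, no two of which are
equal up to sign, then $1,\tanh a_1,\dots,\tanh a_p$ are linearly independent. It
applies to the odd function $\sigma(u)-\frac12=\frac12\tanh(u/2)$ as well.

\begin{lemma}
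\label{lem:ties}
Let Assumption~\ref{assm:label} hold, let $g\in\Hbias$, and let $t\geq1$.
\begin{enumerate}
\item[(a)] $\mathcal{E}_{t+1}=\Phi(\mathcal{E}_t)$, where
$\Phi(\mathcal{E})=\{v\in\mathcal{D}: v^\top\bar B=0,\ v^\top\beta=0,\
\bar\Lambda^\top v\in\operatorname{span}\mathcal{E}\}$.
\item[(b)] $g$ and $f$ agree at length $t$ if and only if $\bar A\one=0$ and every
row of $\bar A$ lies in $V_t$.
\item[(c)] The units of $f$ lie in distinct classes. If $g$ and $f$ agree at
length $t$, then every class at time $t$ contains a unit of $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for a vector $w$ and a scalar $\gamma$,
\begin{equation}
w^\top s_t+\gamma\equiv0\iff \gamma=0\text{ and }w\in V_t.
\label{eq:relations}
\end{equation}
By oddness, every tie $v$ satisfies $v^\top s_t\equiv0$. This gives the
implication from right to left. For the other one, subtract an element of $V_t$
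so that $w$ is supported on one representative of each class. Write
$u_{t,i}=b_i^\top x_t+\gamma_i(x_{\leq t-1})$, where $b_i\neq0$ and $\gamma_i$ is
analytic. A finite product of nonzero analytic functions is nonzero. We can
therefore fix $x_{\leq t-1}$ so that every function $\gamma_i\pm\gamma_j$ that is
not identically zero takes a nonzero value. The pre-activations of the
representatives are now non-constant affine functions of $x_t$, distinct up to
sign. Sussmann's lemma gives $w=0$ and $\gamma=0$.

For (a), \eqref{eq:centered} gives
$v^\top u_{t+1}=(\bar\Lambda^\top v)^\top s_t+v^\top\beta+v^\top\bar Bx_{t+1}$.
Only the last term involves $x_{t+1}$, so \eqref{eq:relations} applies to the
other two. For (b), injectivity of $\sigma$ shows that agreement means
$\bar As_t+\frac12\bar A\one\equiv0$, and we apply \eqref{eq:relations} to each
row.

The first claim of (c) follows from the condition on the rows of $B$. If some
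class has no unit of $g$, it therefore consists of a single unit $i$ of $f$. Every
vector in $V_t$ then has $i$th coordinate zero. Column $i$ of $\bar A$ is nonzero,
so (b) rules out agreement.
\end{proof}

\subsection{Recurrent networks without biases}

\begin{theorem}
\label{thm:read}
If Assumptions~\ref{assm:data} and~\ref{assm:label} hold, then
$T^\star(\Hread,f)=r+2$ for every $r\geq0$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Suppose $g$ first disagrees with $f$ at length $t^*\geq2$.
Since $\bar c=0$, we have $\mathcal{E}_1=\{v\in\mathcal{D}:v^\top\bar B=0\}$,
which contains $\mathcal{E}_2$. The map $\Phi$ preserves inclusions, so
$\mathcal{E}_1\supseteq\mathcal{E}_2\supseteq\cdots$.

If $V_t=V_{t+1}$, then all later spans are the same, because $\Phi$ depends only
on the span of its argument. By Lemma~\ref{lem:ties}(b), this cannot happen for
$t<t^*$. So the number of classes increases strictly until time $t^*$. By
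Lemma~\ref{lem:ties}(c), it is at least $k$ at time $1$ and at most $k+r$ at time
$t^*-1$. Thus $k+t^*-2\leq k+r$, that is, $t^*\leq r+2$.

\emph{Lower bound.} Let $g$ have units $\tilde h_{t,1},\dots,\tilde h_{t,k}$ and
$q^1_t,\dots,q^r_t$. The units $\tilde h_{t,2},\dots,\tilde h_{t,k}$ and the
output have the same weights as in $f$. Put
\[
a_t=(\Lambda\tilde h_{t-1}+Bx_t)_1,\qquad \delta^0_t=\tilde h_{t,1},\qquad
\delta^j_t=q^j_t-\tilde h_{t,1}\quad(1\leq j\leq r),
\]
and define the remaining units by
\[
\tilde h_{t,1}=\sigma(a_t+\delta^r_{t-1}),\qquad
q^j_t=\sigma(a_t+\delta^{j-1}_{t-1}).
\]
This network is in $\Hread$. We have $\delta^j_0=0$ for all $j$, and
$\delta^0_1>0$. For $j,t\geq1$,
\[
\delta^j_t=\sigma(a_t+\delta^{j-1}_{t-1})-\sigma(a_t+\delta^r_{t-1}).
\]
Induction on $t\leq r+1$ gives $\delta^j_t=0$ for $t\leq j$ and
$\delta^j_{j+1}>0$. Hence $\tilde h_t=h_t$ for $t\leq r+1$, while
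$\tilde h_{r+2}$ and $h_{r+2}$ differ exactly in the first coordinate. The first
column of $A$ is nonzero, so the first disagreement is at length $r+2$.
\end{proof}

\paragraph{Identification}
Let $g\in\Hread$ minimize the risk with $T\geq r+2$. The sets $\mathcal{E}_t$
decrease to a limit, and the ties in this limit hold at all times. By
Lemma~\ref{lem:ties}(c), for each unit $i$ of $f$, some fixed unit of $g$ computes
$h_{t,i}$ for all $t\geq1$, or computes $1-h_{t,i}$ for all $t\geq1$. This extends
the permutation identification of \citet{ahuja2024} to wider learners.

\subsection{Exact logic in a sigmoid network}

For larger lower bounds we need a computation that has exactly no effect on the
labels until it ends. We represent the bit $0$ by the number zero and the bit $1$
by any positive number.

A \emph{circuit} has a vector $w_t$ of real \emph{wires}, an arbitrary fixed
initial value $w_0$, and an update
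\begin{equation}
w_{t+1}=W\sigma(Uw_t+\theta+\xi_{t+1}\one)+\eta.
\label{eq:circuit}
\end{equation}
Its \emph{cost} is the number of rows of $U$. It is \emph{driven} if
$\xi_t\in[0,1]$ is the first coordinate of $x_t\in[0,1]^n$, and \emph{autonomous}
if $\xi_t=0$. Writing $\xi$ for $\xi_{t+1}$, we use three gates:
\begin{align*}
\gD(u)&=\sigma(\xi+u)-\sigma(\xi),\\
\gP(u,v)&=\sigma(\xi+u)+\sigma(\xi+v)-\sigma(\xi+u+v)-\sigma(\xi),\\
\gZ(u)&=2\sigma(\xi+1)-\sigma(\xi+1+u)-\sigma(\xi+1-u).
\end{align*}
Suppose each new wire is an affine combination of gates applied to affine
combinations of old wires. Then the update has the form \eqref{eq:circuit}. We
always charge $2$ for the shared terms $\sigma(\xi)$ and $\sigma(\xi+1)$. Beyond
this, the gates $\gD,\gP,\gZ$ cost $1,3,2$, respectively.

\begin{lemma}
\label{lem:gates}
Let $\xi\in[0,1]$.
\begin{enumerate}
\item[(a)] $\gD(0)=0$, and $\gD$ is strictly increasing.
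\item[(b)] $\gP(u,0)=\gP(0,v)=0$. For $v>0$, the map $\gP(\cdot,v)$ is strictly
increasing on $[0,\infty)$.
\item[(c)] $\gZ(0)=0$, and $0<\gZ(u)<2\sigma(\xi+1)-1$ for every $u\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the zero values are immediate. For (b), note that
$\partial_u\gP=\sigma'(\xi+u)-\sigma'(\xi+u+v)$ and that $\sigma'$ is strictly
decreasing on $[0,\infty)$. For (c), use the identity
$\sigma(a+u)+\sigma(a-u)=1+\sinh a/(\cosh a+\cosh u)$ with $a=\xi+1>0$.
\end{proof}

A wire \emph{carries} a bit sequence $(b_t)$ if, for all $t\geq0$ and all inputs,
it is zero when $b_t=0$ and positive when $b_t=1$. We write $[\,\cdot\,]$ for the
truth value of a statement. On such wires, addition computes OR and $\gP$
computes AND. The gate $\gZ$ tests whether two real numbers differ. None of the
gates computes NOT, and both constructions below must work around this.

\begin{lemma}
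\label{lem:embed}
Suppose a circuit of cost at most $r-3$ has a wire $o$ that carries a sequence
whose first $1$ occurs at time $\tau$. Then some RNN $g$ of width $k+r$ agrees
with $f$ at all lengths $t\leq\tau$ and, for all sufficiently large $t$, has a
first logit that exceeds that of $f$ by at least $1$ on all of $[0,1]^{nt}$. If
the circuit is driven, then $g\in\Hbias$. If it is autonomous, then $g\in\Hall$
and the difference of the logits does not depend on the tokens.
\end{lemma}

The proof is in Appendix~\ref{app:embed}.

\subsection{Recurrent networks with biases}

With biases, $\mathcal{E}_1$ need not contain $\mathcal{E}_2$. Ties can then form
as well as break, and the partition into classes can serve as a memory.

\begin{theorem}
\label{thm:bias}
If Assumptions~\ref{assm:data} and~\ref{assm:label} hold, then as $r\to\infty$,
\[
r\log r-2r\log\log r-O(r)\;\leq\;\log T^\star(\Hbias,f)\;\leq\;
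r\log r-r\log\log r+O(r).
\]
The implied constants do not depend on $f$, $k$, $n$ or $m$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Suppose $g$ first disagrees with $f$ at length $t^*\geq2$. The
sets $\mathcal{E}_1,\dots,\mathcal{E}_{t^*-1}$ are distinct. Otherwise, by
Lemma~\ref{lem:ties}(a), $\mathcal{E}_{t^*}$ would equal one of them, which
contradicts Lemma~\ref{lem:ties}(b). It suffices to count the partitions allowed
by Lemma~\ref{lem:ties}(c).

Group the $2k+r$ units by their input rows up to sign. Each class lies inside one
group. Exactly $k$ groups contain a unit of $f$. Each of them contains exactly one
such unit and at least one unit of $g$. Define the \emph{excess} of a group as its
number of units of $g$ minus its number of units of $f$. The excesses are
nonnegative and sum to $r$.

Let $\Bell(j)$ be the number of partitions of a $j$-element set. A group of excess
$j$ with a unit of $f$ has at most $(j+1)\Bell(j+1)$ allowed partitions: we
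partition the units of $g$ and then choose a class for the unit of $f$. Any other
group of excess $j$ has $\Bell(j)$ partitions. Both counts are at most
$2^j\Bell(j+1)$. Gluing partitions of two sets that share one point shows that
$\Bell(i+1)\Bell(j+1)\leq\Bell(i+j+1)$. Therefore
\[
T^\star(\Hbias,f)\leq 2^r\Bell(r+1)+1.
\]
The bound $\Bell(j)<(0.792j/\log(j+1))^j$ of \citet{berend2010} finishes this
part.

\medskip
\emph{Lower bound.} We build a driven circuit that counts in a large base $q$,
using about one unit per digit. Fix integers $d\geq1$ and $L,M\geq2$, and put
$q=2^d$ and $N=LM+d+2$.

\emph{Step 1: the sequence to be simulated.} The symbols are the digits
$0,\dots,q-1$ and a separator $q$. For $t\in\mathbb{Z}$, write $t=iN+j$ with
$0\leq j<N$. Let $i_0,\dots,i_{N-2}$ be the base-$q$ digits of $i\bmod q^{N-1}$,
least significant first. Put $a_t=i_j$ if $j\leq N-2$, and $a_t=q$ if $j=N-1$.
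Define the carry $\gamma_t=[\,i_0=\dots=i_{j-1}=q-1\,]$, which is $1$ when $j=0$.
The rule for adding one gives
\begin{equation}
\begin{split}
\gamma_{t+1}&=[\,a_t=q\text{ or }(a_t=q-1\text{ and }\gamma_t=1)\,],\\
a_{t+N}&=\begin{cases}(a_t+\gamma_t)\bmod q,&a_t<q,\\ q,&a_t=q.\end{cases}
\end{split}
\label{eq:odometer}
\end{equation}
The first $t\geq0$ with $a_t=q$ and $\gamma_t=1$ is $Nq^{N-1}-1$.

\emph{Step 2: the wires.} The index $a$ ranges over the $q+1$ symbols. We maintain
three invariants for all $t\geq0$ and all inputs.
\begin{enumerate}
\item[(I1)] \emph{Memory.} For $1\leq j\leq M$, block $j$ has reference wires
$0\leq z^{j,0}_t<\dots<z^{j,q}_t$ and data wires $v^{j,1}_t,\dots,v^{j,L}_t$. The
wire $v^{j,l}_t$ equals $z^{j,a}_t$ for the symbol $a=a_{t+d+1+lM-j}$.
\item[(I2)] \emph{Decoder.} For $0\leq i\leq d$, the wire $F^{i,a}$ carries
$[\,a_{t+d-i}\notin\{a,\dots,a+2^i-1\}\,]$. In the decoder, symbols are added
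modulo $q+1$.
\item[(I3)] \emph{Control.} The wires $C$ and $\bar C$ carry $\gamma_t$ and
$1-\gamma_t$, and $S^a$ carries $[\,a_{t+N-1}=a\,]$.
\end{enumerate}
Write $Q^a=F^{d,a+1}$. By (I2), $Q^a$ carries $[\,a_t=a\,]$, since it excludes the
other $q=2^d$ symbols. At time $0$, set $z^{j,a}_0=a$, set each data wire to its
symbol, and set every other wire in (I2) and (I3) to its bit. The invariants then
hold at time $0$.

\emph{Step 3: the updates.} Right-hand sides are evaluated at time $t$ and
left-hand sides at time $t+1$. With $S=\sum_aS^a$, the memory updates are
\begin{align*}
z^{j+1,a}&\leftarrow\gD(z^{j,a}),&
v^{j+1,l}&\leftarrow\gD(v^{j,l})&&(j<M),\\
z^{1,a}&\leftarrow\gP(z^{M,a},S),&
v^{1,l}&\leftarrow\gP(v^{M,l+1},S)&&(l<L),\\
&&v^{1,L}&\leftarrow\textstyle\sum_a\gP(z^{M,a},S^a).
\end{align*}
By (I3), $S>0$. In each of the first two lines, a single strictly increasing map
that fixes $0$ is applied to a whole block. This preserves nonnegativity, the
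order of the references, and their equalities with the data. The index
$t+d+1+lM-j$ is unchanged by the moves $(t,j,l)\mapsto(t+1,j+1,l)$ and
$(t,M,l+1)\mapsto(t+1,1,l)$. In the third line, $S^a$ vanishes except at
$a=a_{t+N-1}$, where it equals $S$. So $v^{1,L}_{t+1}=z^{1,a}_{t+1}$ for this $a$.
Since $t+N-1=(t+1)+d+1+LM-1$, invariant (I1) is preserved.

The decoder updates are
\[
F^{0,a}\leftarrow\gZ(v^{M,1}-z^{M,a}),\qquad
F^{i+1,a}\leftarrow\gP(F^{i,a},F^{i,a+2^i})\quad(i<d).
\]
By (I1), $v^{M,1}_t$ stores $a_{t+d+1}$. Lemma~\ref{lem:gates} then shows that
(I2) is preserved. The control updates are
\begin{align*}
C&\leftarrow\gD(Q^q)+\gP(Q^{q-1},C),&
\bar C&\leftarrow\gD\Big(\sum_{a\leq q-2}Q^a\Big)+\gP(Q^{q-1},\bar C),\\
S^q&\leftarrow\gD(Q^q),&
S^a&\leftarrow\gP(Q^a,\bar C)+\gP(Q^{(a-1)\bmod q},C)\quad(a<q).
\end{align*}
They preserve (I3) by \eqref{eq:odometer}. Finally, let $o_0=0$ and
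$o\leftarrow\gP(Q^q,C)$. The first $1$ on this wire occurs at $\tau=Nq^{N-1}$.

\emph{Step 4: the cost.} The first line of memory updates costs $(M-1)(L+q+1)$.
The other two cost $3(L-1)+6(q+1)$. The decoder costs $(q+1)(2+3d)$, and
everything else costs $O(q)$. The total is $(M+2)L+O(q(M+d))$.

Take $M=\lceil\log r\rceil$, and let $q$ be the largest power of two not exceeding
$r/\log^2r$. Then $q(M+d)=O(r/\log r)$. Take the largest $L$ for which the cost is
at most $r-3$. This gives $LM=r-O(r/\log r)$. By Lemmas~\ref{lem:analytic}
and~\ref{lem:embed},
\[
\log T^\star(\Hbias,f)\geq\log\tau\geq LM\log q
\geq r\log r-2r\log\log r-O(r).\qedhere
\]
\end{proof}

\paragraph{Contractive networks}
This lower bound does not need unstable dynamics. Multiplying every gate argument
by a fixed $\epsilon>0$ preserves the invariants. In the network of
Appendix~\ref{app:embed}, it multiplies all recurrent weights among the surplus
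units by $\epsilon$. The first disagreement stays at the same length, although the
error need no longer grow to a constant.

\section{General Hypothesis Classes}
\label{sec:general}

We return to the architecture without biases, and now allow arbitrary matrices.
The only change from Theorem~\ref{thm:read} is that rows of the learner's input
matrix may vanish. Neither Assumption~\ref{assm:data} nor
Assumption~\ref{assm:label} is needed for the next result.

\begin{theorem}
\label{thm:all}
For every labeling network $f$, every token distribution and every $r\geq15$,
\[
T^\star(\Hall,f)\;\geq\;T_r:=2^{2^{\lfloor(r-15)/10\rfloor}}.
\]
More precisely, some $g\in\Hall$ agrees with $f$ at every length less than $T_r$,
and its first logit exceeds that of $f$ by at least $1$ on every sufficiently long
sequence. Apart from the weights copied from $f$, all weights of $g$ are bounded
by an absolute constant.
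\end{theorem}

We need a wire that is rarely positive. The next lemma cheaply gives the opposite,
a wire that is rarely zero. It uses Theorem 1 of \citet{li1975}: if a continuous
map $\chi$ from an interval to itself has a point $a$ with
$\chi^3(a)\leq a<\chi(a)<\chi^2(a)$, then $\chi$ has a periodic point of every
least period.

\begin{lemma}
\label{lem:hole}
For all integers $p\geq2$ and $s$, there is an autonomous circuit with two $\gZ$
gates that has a wire $H$ carrying $[\,t\not\equiv s\pmod p\,]$. Its coefficients
and initial values are bounded by an absolute constant.
\end{lemma}

\begin{proof}
With $\xi=0$, the function $\gZ$ is even, and
\begin{align*}
\gZ(1)&=2\sigma(1)-\sigma(2)-\sigma(0)\in(0.08,0.09),\\
\gZ(2)&=2\sigma(1)-\sigma(3)-\sigma(-1)>0.24.
\end{align*}
Let $\chi(v)=2-2\gZ(v)/\gZ(1)$. Lemma~\ref{lem:gates}(c) gives $0\leq\gZ<0.47$, so
$\chi$ maps $[-10,2]$ into itself. Moreover, $\chi(-1)=0$, $\chi(0)=2$ and
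$\chi(2)<-1$. By the theorem of Li and Yorke, $\chi$ has an orbit
$(v_t)_{t\in\mathbb{Z}}$ in $[-10,2]$ of least period $p$.

Let $v^*$ be the constant $v_{s-1}$. Start a wire at $v_0$ and use the updates
\[
v_{t+1}=\chi(v_t),\qquad H_{t+1}=\gZ(v_t-v^*),
\]
with $H_0$ set to its bit. Then $H_{t+1}=0$ if $t\equiv s-1\pmod p$, and
$H_{t+1}>0$ otherwise.
\end{proof}

We cannot negate $H$. However, suppose we already have a wire that is positive
once every $p$ steps. We can use it to check that $H$ has been positive for $p$
consecutive steps. If $H$ has period $p+1$, this check succeeds only once every
$p(p+1)$ steps. The proof iterates this observation.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $J=\lfloor(r-5)/10\rfloor\geq1$. Define $p_0=1$ and $p_{j+1}=p_j(p_j+1)$.
Since $p_1=2$ and $p_{j+1}\geq p_j^2$, we have $p_J\geq2^{2^{J-1}}=T_r$. Put
$s_j=j-J-1$. For $j=0,\dots,J$, we construct an autonomous circuit of cost $10j+2$
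with a wire $E^j$ that carries $[\,t\equiv s_j\pmod{p_j}\,]$. For $j=0$, take the
constant wire $1$.

Suppose $E=E^j$ has been built, and write $p=p_j$ and $s=s_j$. By
Lemma~\ref{lem:hole}, an additional cost of $4$ gives a wire $H$ that carries
$[\,t\not\equiv s\pmod{p+1}\,]$. At an additional cost of $6$, add the wires
\begin{equation}
K_{t+1}=\gP(E_t+K_t,\,H_t),\qquad E^{j+1}_{t+1}=\gP(E_t,K_t).
\label{eq:square}
\end{equation}

For $t\in\mathbb{Z}$, let $t^-$ be the largest integer less than $t$ that is
congruent to $s$ modulo $p$. Define
\[
b_t=[\,\text{none of }t^-,\dots,t-1\text{ is congruent to }s
\text{ modulo }p+1\,].
\]
If $t\equiv s\pmod p$, then $(t+1)^-=t$. Otherwise $(t+1)^-=t^-$. In both cases,
\[
b_{t+1}=\big([\,t\equiv s\ (\mathrm{mod}\ p)\,]\vee b_t\big)\wedge
[\,t\not\equiv s\ (\mathrm{mod}\ p+1)\,].
\]
This is the Boolean form of the first update in \eqref{eq:square}. With $K_0=b_0$,
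the wire $K$ therefore carries $(b_t)$.

Now let $t\equiv s\pmod p$, so that $t^-=t-p$. The integers $t-p,\dots,t$ meet
each residue class modulo $p+1$ exactly once. Hence $b_t=1$ if and only if
$t\equiv s\pmod{p+1}$. Since $p$ and $p+1$ are coprime, $E_t$ and $K_t$ are both
positive exactly when $t\equiv s\pmod{p(p+1)}$. Set $E^{j+1}_0$ to its bit. Then
$E^{j+1}$ carries $[\,t\equiv s+1\pmod{p_{j+1}}\,]$, which completes the
induction.

Since $s_J=-1$, the first $1$ on $E^J$ occurs at $\tau=p_J-1\geq T_r-1$. The cost
is $10J+2\leq r-3$, so Lemma~\ref{lem:embed} supplies $g$.

In this circuit, each row of $U$ and of $W$ has at most four nonzero entries. All
entries of $U,W,\theta,\eta,w_0$ are bounded by an absolute constant. The same
holds after the extra wire of Appendix~\ref{app:embed} is added. By
\eqref{eq:auto}, the new weights of $g$ are then bounded by an absolute constant
as well.
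\end{proof}

\paragraph{The threshold is finite for bounded weights}
The construction cannot be improved to give arbitrarily long agreement at a fixed
width and weight bound. This follows from a standard Noetherian argument. Let the
parameter vector $\omega$ of the learner range over a closed cube. The functions
$\rho_t(\omega)=\int_{[0,1]^{nt}}\|g_\omega-f\|^2$ are real analytic. The ring of
germs of real analytic functions along a closed cube is Noetherian
\citep{frisch1967}. So the ideal generated by all the $\rho_t$ is generated by
$\rho_1,\dots,\rho_T$ for some $T$. Agreement up to this $T$ implies agreement at
all lengths.

\paragraph{Role of chain-of-thought data}
\citet{ahuja2024} model chain-of-thought supervision by revealing the hidden
states. They prove that it gives length generalization under a rank condition on
the training data. Without that condition, the doubly exponential bound persists.

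Take $g$ from Theorem~\ref{thm:all}, and form $f'$ by deleting the term $o_t$ from
the update \eqref{eq:alarm}. The wire $\alpha$ of $f'$ is always zero, so $f'$
produces the labels of $f$. The deleted term vanishes before time $\tau$. Hence
$g$ and $f'$ have the same width and identical hidden states at all lengths less
than $T_r$. If $f'$ generates the data, then $g$ fits both the labels and the
hidden states at these lengths, and still fails to generalize.

We may also take $n=m=k+r$ and give both networks the output matrix $A=I$. Thus
even with equal widths, square matrices and invertible $A$, dropping the
invertibility of $\Lambda$ and $B$ raises the worst-case threshold from $2$ to at
least $T_r$.

\paragraph{Discrete tokens and other activations}
The surplus units ignore the tokens, so Theorem~\ref{thm:all} covers finite
vocabularies. The phenomenon is also not special to the sigmoid.

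\begin{theorem}
\label{thm:activation}
Replace the hidden activation in \eqref{eq:rnn} by any $C^2$ function
$\varphi:\R\to\R$ that is not affine. Let $f$ be such a network of width $k$, and
let $\mathcal{H}$ consist of all such networks of width $k+r$, with biases. For
every token distribution and every $r\geq15$, we have
$T^\star(\mathcal{H},f)\geq T_r-1$.
\end{theorem}

The proof is in Appendix~\ref{app:activation}.

\section{Discussion and limitations}
\label{sec:discussion}

The length-two guarantee for sigmoid RNNs extends to wider learners at a cost of
one token per surplus unit, as long as the units have no biases and all read the
token. Allowing biases raises the threshold to $r^{(1+o(1))r}$. Allowing units to
ignore the token makes it at least doubly exponential.

Our results concern exact minimizers of the expected risk, as does the guarantee
they extend. The networks in the lower bounds have exactly tied weights, and those
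in Theorem~\ref{thm:all} contain exactly specified periodic points. They limit
what can be proved about \emph{all} minimizers. We do not claim that gradient
descent finds them, and a learner that prefers narrow networks may avoid them.

Two gaps remain, and we have not proved either of the following statements.
a) \textbf{Conjecture 1:} Theorem~\ref{thm:all} has the right order. That is,
$T^\star(\Hall,f)\leq2^{2^{O(r)}}$ under Assumptions~\ref{assm:data}
and~\ref{assm:label}. Lemma~\ref{lem:ties} does not apply here, because units that
ignore the tokens can satisfy numerical coincidences that are not ties.
b) \textbf{Conjecture 2:} The upper bound in Theorem~\ref{thm:bias} has the
correct coefficient of $r\log\log r$.

\appendix

\section{Proofs and Extensions}

\subsection{Proof of Lemma~\ref{lem:embed}}
\label{app:embed}

\begin{proof}
\emph{Amplifying the signal.} At a cost of $1$, add a wire $\alpha$ with
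\begin{equation}
\alpha_0=0,\qquad \alpha_{t+1}=\gD(20\alpha_t+o_t).
\label{eq:alarm}
\end{equation}
Then $\alpha_t=0$ for $t\leq\tau$, and $\alpha_{\tau+1}>0$. By compactness,
$\alpha_{\tau+1}$ has a positive minimum over all inputs.

Let $\psi(a)=\sigma(1+20a)-\sigma(1)$. Since $o_t\geq0$, $\xi\in[0,1]$ and
$\sigma$ is concave on $[0,\infty)$, we have $\alpha_{t+1}\geq\psi(\alpha_t)$. The
function $\psi$ is increasing and concave on $[0,\infty)$, with $\psi(0)=0$ and
$\psi(1/4)=\sigma(6)-\sigma(1)>0.26$. Hence
$\psi(a)\geq\min\{1.04a,\,1/4\}$ for $a\geq0$. It follows that $\alpha_t\geq1/4$
for all sufficiently large $t$, uniformly over the inputs.

We now realize the enlarged circuit, written as in \eqref{eq:circuit}, with
surplus units. We use a vector $\zeta_t$ with one unit for each row of $U$, and
two further units. This makes at most $r$ units, all of which are zero at time
$0$. If there are fewer than $r$, we add units that read the token and have no
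bias and no outgoing weights.

\emph{Driven circuits.} Let the two further units compute $\sigma(\xi_t)$ and
$\sigma(-\xi_t)$. Their sum $\kappa_t$ is $0$ at $t=0$ and $1$ for $t\geq1$.
Define
\begin{equation}
\hat w_t=W\zeta_t+\kappa_t\eta+(1-\kappa_t)w_0,\qquad
\zeta_{t+1}=\sigma(U\hat w_t+\theta+\xi_{t+1}\one).
\label{eq:driven}
\end{equation}
The vector $\hat w_t$ is an affine function of the hidden state. So this is an RNN
update with biases, in which every unit reads the token. By induction,
$\hat w_t=w_t$ for all $t\geq0$. For $t\geq1$, it equals $W\zeta_t+\kappa_t\eta$,
which is linear in the hidden state.

\emph{Autonomous circuits.} Let the first further unit have no incoming weights,
and let $\kappa_t$ be twice its value. Again $\kappa_t=[\,t\geq1\,]$. Let the
second be $\mu_{t+1}=\sigma(\kappa_t)$. Then $\mu_0=0$, $\mu_1=\frac12$, and
$\mu_t=\sigma(1)$ for $t\geq2$. Therefore
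\[
\pi_t:=\frac{\sigma(1)\kappa_t-\mu_t}{\sigma(1)-\frac12}=[\,t=1\,].
\]
Define
\begin{equation}
\hat w_t=W\zeta_t+\kappa_t\eta+\pi_t\big(w_0-\eta-\tfrac12W\one\big),\qquad
\zeta_{t+1}=\sigma(U\hat w_t+\kappa_t\theta).
\label{eq:auto}
\end{equation}
All pre-activations are linear in the hidden state, so no bias is used. We have
$\hat w_0=0$, $\zeta_1=\frac12\one$ and $\hat w_1=w_0$. By induction,
$\hat w_t=w_{t-1}$ for all $t\geq1$.

\emph{The output.} Let $g$ consist of these units and an unchanged copy of $f$.
Add four times the $\alpha$-coordinate of $\hat w_t$ to the first logit. The
logits of $g$ and $f$ then differ by $4\alpha_t$ in the driven case, and by
$4\alpha_{t-1}$ in the autonomous case. On $[0,1]^{nt}$, this difference is zero
for $t\leq\tau$ and at least $1$ for all sufficiently large $t$. By analyticity,
equality on the cube extends to $\R^{nt}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:activation}}
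\label{app:activation}

\begin{proof}
Choose $b$ with $\varphi''(b)\neq0$. Choose $\epsilon>0$ such that
$\varphi''/\varphi''(b)\in[0.99,1.01]$ on $[b-8\epsilon,b+8\epsilon]$. Redefine
the gates as
\[
\gP(u,v)=\frac{\varphi(b+\epsilon u+\epsilon v)-\varphi(b+\epsilon u)
-\varphi(b+\epsilon v)+\varphi(b)}{\epsilon^2\varphi''(b)},\qquad
\gZ(u)=-\gP(u,-u).
\]
Since $\varphi(b)$ is a constant, they still use three and two units. We have
\[
\gP(u,v)=uv\int_0^1\!\!\int_0^1
\frac{\varphi''(b+\epsilon su+\epsilon s'v)}{\varphi''(b)}\,ds\,ds'.
\]
So for $|u|,|v|\leq4$, the values $\gP(u,v)$ and $\gZ(u)$ equal $uv$ and $u^2$ up
to a factor in $[0.99,1.01]$.

The map $\chi(v)=1.9-\gZ(v)$ sends $[-1.9,1.9]$ into itself. Since
$\chi(-1.5)<0<\chi(0)$, it has a zero $a\in(-1.5,0)$. Then $\chi^2(a)=1.9$ and
$\chi^3(a)<-1.6<a$. By the theorem of Li and Yorke, $\chi$ has orbits of every
least period in $[-1.9,1.9]$.

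Repeat the constructions in Lemma~\ref{lem:hole} and Theorem~\ref{thm:all} with
this $\chi$. Divide the update of $H$ by $16$, and both updates in
\eqref{eq:square} by $4$. By induction, the wires $H$, $K$ and $E^j$ stay in
$[0,1]$, and all gate arguments stay in $[-4,4]$. These wires therefore carry the
same bits as before.

Finally, choose $b'$ with $\varphi(b')\neq0$, and add a unit with constant
pre-activation $b'$. Its value divided by $\varphi(b')$ is
$\kappa_t=[\,t\geq1\,]$. Equation \eqref{eq:driven}, with $\varphi$ in place of
$\sigma$ and with $\xi=0$, realizes the circuit using $10J+1\leq r$ units. Add
$E^J_t$ to the first logit of a copy of $f$. The resulting network agrees with $f$
at all lengths less than $p_J-1$, and differs from it on every sequence of length
$p_J-1$. Hence $T^\star(\mathcal{H},f)\geq p_J-1\geq T_r-1$.
\end{proof}

\end{document}
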